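# On the Value of Risk-Averse Multistage Capacity Planning: Bounds and Approximation Algorithms with Optimal Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study capacity planning with $M$ facilities, $N$ customer sites and $T$ periods, where demand follows a scenario tree and cost is measured by a mean-CVaR expected conditional risk measure. Yu and Shen bounded the gap between the two-stage and multistage optima from both sides and gave an approximation algorithm. Their bounds and their algorithm can be arbitrarily far from the true values. We derive bounds that are at least as tight on every instance and have guaranteed accuracy. Given the two-stage optimum, they are computed in randomized polynomial time and enclose the multistage optimum within an expected factor $O(\log(2NT/(1-\alpha)))$, where $\alpha$ is the largest confidence level. The same factor is achieved by a feasible plan, for arbitrary costs, capacities, trees and $M$. We also prove an additive guarantee in which the facilities used by an optimal plan replace the set of all facilities. For fixed risk parameters, the logarithmic factor and the leading additive term are optimal up to constants unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

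**Keywords:** multistage stochastic integer programming; risk aversion; capacity planning; randomized rounding; hardness of approximation

## 1 Introduction

A service provider facing uncertain demand must decide where and when to install capacity. A two-stage model fixes the installation schedule in advance, while a multistage model lets it respond to observed demand. The difference between their optimal costs is the *value of multistage stochastic programming* (VMS). Since the multistage model has far more integer variables, one would like to estimate this value before solving it.

Huang and Ahmed (2009) derived VMS bounds and an asymptotically optimal rounding scheme for risk-neutral capacity planning. Yu and Shen (2021, 2024) treated the expected conditional risk measures (ECRMs) of Homem-de-Mello and Pagnoncelli (2016). Wang et al. (2026) study models with limited revisions, which lie between the two extremes.

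Our starting point is Yu and Shen (2024). Their Theorems 1 and 2 bound the VMS using an optimal two-stage plan and the multistage linear programming (LP) relaxation. Their algorithm loses at most the cost of maintaining one extra unit at every facility, which gives the data-dependent ratio in their Theorem 4. That ratio grows linearly with $M$, and the VMS bounds carry no accuracy guarantee.

The closest algorithmic work is by Byrka and Srinivasan (2018). For risk-neutral multistage covering programs with $r$ rows and normalized right-hand sides at least $B$, they obtain the ratio $1+O(\sqrt{(\ln r)/B}+(\ln r)/B)$. Chen et al. (2015) give algorithms and hardness results for deterministic covering programs, and So et al. (2009) study risk-averse two-stage problems. Two features separate our model from these. Eliminating the allocation variables leaves exponentially many constraints. Also, rounding that preserves expected costs need not preserve Conditional Value-at-Risk (CVaR).

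We ask how accurately the VMS can be bounded in polynomial time, and improve on Yu and Shen (2024) in three ways.

- **Bounds.** Our bounds dominate theirs and enclose the multistage optimum within a logarithmic factor (Theorem 1).
- **Algorithms.** We achieve that factor with a feasible plan, together with an additive guarantee that does not depend on $M$ (Theorem 3).
- **Optimality.** Matching hardness results hold even when an optimal two-stage plan is supplied (Theorem 2). For fixed risk parameters and a mild condition on maintenance costs, the best possible ratio is $(1+o(1))\ln(NT)$.

We use several known tools: randomized rounding with alteration (Raghavan and Thompson, 1987; Srinivasan, 2001b), pipage rounding (Srinivasan, 2001a; Ageev and Sviridenko, 2004; Calinescu et al., 2011), and filtering (Lin and Vitter, 1992). Our two-level rounding is in the spirit of Garg et al. (2000), and one reduction adapts the partition gadgets used for set cover (Feige, 1998). The new ingredients are a relaxation that coordinates purchases across sibling scenarios and a rounding scheme that nearly preserves both shared capacity and operational cost.

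Section 2 states the models, Section 3 the bounds, and Section 4 the hardness results and algorithms. Section 5 concludes, and the Appendix contains all proofs. We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Terms with a zero denominator are read as zero. The symbols $\mathbb E$ and $\mathbb P$ refer only to the random choices of an algorithm or reduction.

## 2 Problem Formulations

In period $t\in[T]$, a unit at facility $i\in[M]$ has maintenance cost $f_{ti}>0$ and capacity $h_{ti}>0$. Serving one unit of demand of site $j\in[N]$ from facility $i$ costs $c_{tij}\ge0$. All data are rational, and no metric assumption is made.

### 2.1 Scenario Tree and Risk Measure

The tree $\mathcal T$ is given explicitly, and its leaves $\mathcal L$ lie in period $T$. Node $n$ has period $t_n$, probability $p_n>0$, parent $a(n)$, children $\mathcal C(n)$ and path $\mathcal P(n)$ from the root. The demands $d_{nj}\ge0$ are not all zero. We give the root a dummy parent $0$ with $p_0=1$ and $t_0=0$. Sums over $n\notin\mathcal L$ include it.

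The risk parameters are $\lambda_t\in[0,1]$ and $\alpha_t\in(0,1)$, with $\lambda_1=0$. For $g\in\mathbb R^{\mathcal T}$ and $n\notin\mathcal L$, let
$$
\mathrm E_n(g)=\sum_{m\in\mathcal C(n)}\frac{p_m}{p_n}g_m,\qquad
\mathrm{CVaR}_n(g)=\min_{\eta}\Big\{\eta+\frac{\mathrm E_n((g-\eta)_+)}{1-\alpha_{t_n+1}}\Big\}.
$$
The ECRM is
$$
\mathbb F(g)=\sum_{n\notin\mathcal L}p_n\big[(1-\lambda_{t_n+1})\mathrm E_n(g)+\lambda_{t_n+1}\mathrm{CVaR}_n(g)\big].
$$
It is monotone, subadditive and positively homogeneous. With $\Lambda=\max_t\{1-\lambda_t+\lambda_t/(1-\alpha_t)\}$, it satisfies
$$
\sum_{n\in\mathcal T}p_ng_n\le\mathbb F(g)\le\Lambda\sum_{n\in\mathcal T}p_ng_n\qquad(g\ge0).\tag{1}
$$

### 2.2 Two-Stage and Multistage Programs

A *fractional plan* consists of purchases $x_n\ge0$ and allocations $y_n\ge0$ such that, with $X_n=\sum_{m\in\mathcal P(n)}x_m$,
$$
\sum_iy_{nij}=d_{nj},\qquad\sum_jy_{nij}\le h_{t_ni}X_{ni}.
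$$
It is a *plan* if $x$ is integral. Its cost is $z(x,y)=\mathbb F(f^{\mathsf T}X+c^{\mathsf T}y)$. Here $f^{\mathsf T}X$ denotes the vector $(f_{t_n}^{\mathsf T}X_n)_{n\in\mathcal T}$, and similar expressions are read in the same way.

Let $z^{MS}$ and $z^{LP}$ be the least costs of a plan and of a fractional plan. Let $z^{TS}$ be the least cost of a plan in which $x_n$ depends only on $t_n$. These are the models of Yu and Shen (2024), and $\mathrm{VMS}=z^{TS}-z^{MS}$.

Fix a rational $\ell$ with $2\le\ell-\ln(NT\Lambda)\le3$, and put
$$
\Phi_{\max}=\sum_{t,i}f_{ti},\qquad R=\sum_t\lambda_t\max_if_{ti}.
$$
The *round-up* of an allocation $y$ is the plan with $X_{ni}=\max_{m\in\mathcal P(n)}\lceil\sum_jy_{mij}/h_{t_mi}\rceil$. If $(x,y)$ is a fractional plan, the round-up exceeds its capacity by at most one unit per facility. It therefore costs at most $z(x,y)+\Phi_{\max}$, which is the additive guarantee of Yu and Shen.

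For a fractional plan, define the *shares* and the *fixed charge* by
$$
o_{ni}=\max_{m\in\mathcal P(n),\,j\in[N]}\frac{y_{mij}}{d_{mj}},\qquad o_0=0,\qquad\Phi(y)=\mathbb F(f^{\mathsf T}o).
$$
Since $o\le1$, the fixed charge is at most the cost of maintaining one unit at each facility from its first use onward. In particular, $\Phi(y)\le\Phi_{\max}$. If $y_{nij}\le d_{nj}X_{ni}$ throughout, as in every integral plan, then $o\le X$ and $\Phi(y)\le z(x,y)$. We write $\Phi^*$ for the fixed charge of any one optimal multistage plan.

## 3 Value of Risk-Averse Multistage Planning

### 3.1 A Strengthened Relaxation

Capacity bought earlier costs the same in all children of a node. Hence, for every real $x$,
$$
\mathbb F(f^{\mathsf T}X)=H(x)+\sum_{n\notin\mathcal L}p_n\lambda_{t_n+1}\mathrm{CVaR}_n(f^{\mathsf T}x),\tag{2}
$$
where $H(x)=\sum_{m\in\mathcal T}p_mf_{t_m}^{\mathsf T}(X_m-\lambda_{t_m}x_m)$ is linear.

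One expensive purchase in one child can dominate a CVaR term. We therefore let node $n$ authorize $w_{nk}$ *batches* of each class $k\in[M]$, available to all its children. A batch of class $k$ in period $t$ has budget $f_{tk}$. Class $0$ holds purchases outside batches, which are charged at the full tail rate. Let $x_m^k$ be the class-$k$ purchase at node $m$, and let $y_n^{mk}$ be the allocation at node $n$ that uses it. Put
$$
G_n=\sum_{k=1}^Mf_{t_n+1,k}w_{nk}+\frac{\mathrm E_n(f^{\mathsf T}x^0)}{1-\alpha_{t_n+1}},\qquad
G=\sum_{n\notin\mathcal L}p_n\lambda_{t_n+1}G_n.
$$
Let $\zeta$ be the minimum of $\max\{z(x,y),\,H(x)+G/2\}$ over nonnegative variables satisfying
$$
x_m=\sum_{k=0}^Mx_m^k,\qquad y_n=\sum_{m\in\mathcal P(n)}\sum_{k=0}^My_n^{mk},\qquad\sum_iy_{nij}=d_{nj},\tag{3a}
$$
$$
\sum_jy_{nij}^{mk}\le h_{t_ni}x_{mi}^k,\qquad y_{nij}^{mk}\le d_{nj}x_{mi}^k\qquad(k\ge0),\tag{3b}
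$$
$$
f_{t_m}^{\mathsf T}x_m^k\le f_{t_mk}w_{a(m),k},\qquad x_{mi}^k=0\ \text{ if }f_{t_mi}>f_{t_mk}\qquad(k\ge1),\tag{3c}
$$
$$
\sum_iy_{nij}^{mk}\le d_{nj}w_{a(m),k}\qquad(k\ge1).\tag{3d}
$$
After the usual linearization of CVaR, Model (3) is an LP of polynomial size. Let $(x^\zeta,y^\zeta)$ be part of an optimal solution.

**Proposition 1.** *The pair $(x^\zeta,y^\zeta)$ is a fractional plan, and*
$$
\max\{z^{LP},\Phi(y^\zeta)\}\le z(x^\zeta,y^\zeta)\le\zeta\le z^{MS}.
$$

### 3.2 Lower and Upper Bounds on VMS

Let $\mathrm{VMS}^{LB}$ and $\mathrm{VMS}^{UB}$ be the bounds in Theorems 1 and 2 of Yu and Shen (2024). The former uses an optimal two-stage plan. Let $z^\circ$ be the cost of the round-up of that plan's allocation, and let $z^H$ be the cost of the plan in Theorem 3 below. Define
$$
\mathrm{err}(z,\Phi)=3\sqrt{\ell\Phi z}+\ell\Phi+R.
$$

**Theorem 1.** *Given an optimal two-stage plan, the numbers*
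$$
L=z^{TS}-\min\{z^H,z^\circ\},\qquad U=z^{TS}-\zeta
$$
*can be computed in expected polynomial time. They always satisfy*
$$
\mathrm{VMS}^{LB}\le L\le\mathrm{VMS}\le U\le\mathrm{VMS}^{UB},\qquad U-L\le\Phi_{\max}.
$$
*Moreover,*
$$
\mathbb E[z^{TS}-L]\le14\ell\,(z^{TS}-U),
$$
$$
\mathbb E[U-L]\le\mathrm{err}(\zeta,\Phi(y^\zeta)),\qquad
\mathbb E[\mathrm{VMS}-L]\le\mathrm{err}(z^{MS},\Phi^*).
$$

The improvement can be arbitrarily large on either side.

**Example 1.** Take $T=2$, one site, $c=0$, $\lambda_2=0$ and no demand in period 1. For an integer $Q\ge2$, two facilities have $(f,h)=(1,1)$ and $(Q,Q^2)$. Demand in period 2 is $Q^2$ with probability $1/Q$, and $1$ otherwise.

The optimal two-stage plan uses one unit of the second facility in both scenarios. Thus $z^{TS}=Q$ and $\mathrm{VMS}^{LB}=0$, although $z^{MS}=2-1/Q$. The LP relaxation also uses only the second facility, so the algorithm of Yu and Shen returns a plan of cost $Q$.

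In Model (3), constraint (3b) forces at least one unit of total capacity in the low scenario. Its optimal allocation is therefore the optimal multistage allocation, and $L=U=\mathrm{VMS}$.

If both demands are changed to $1$, then $L=U=\mathrm{VMS}=0$ and $z^{TS}=1$, whereas $\mathrm{VMS}^{UB}=Q-1/Q$.

### 3.3 Consequences for Model Choice

Yu and Shen recommend the multistage model when the lower bound exceeds $\delta z^{TS}$, for a chosen $\delta\in(0,1)$. By Example 1, this test can fail to detect an arbitrarily large ratio $z^{TS}/z^{MS}$. With $L$ in place of $\mathrm{VMS}^{LB}$, Theorem 1 and Markov's inequality give
$$
\mathbb P(L>\delta z^{TS})\ge1-\frac{14\ell}{1-\delta}\cdot\frac{z^{MS}}{z^{TS}}.
$$

## 4 Approximation Algorithms

We begin with the limits of polynomial-time computation. In the next theorem, $\hat z$ may be the cost of a feasible plan, or $z^{TS}$ minus a valid lower bound on the VMS.

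**Theorem 2.** *Fix $\varepsilon\in(0,1)$, an integer $C\ge1$, and common risk parameters $\lambda,\alpha$ for all $t\ge2$. Suppose a randomized polynomial-time algorithm receives an instance with an optimal two-stage plan and always returns $\hat z\ge z^{MS}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, each of the following fails on some instance:*

*(a) $\mathbb E\hat z\le z^{MS}+(1-\varepsilon)\Phi_{\max}$;*

*(b) $\mathbb E\hat z\le(1-\varepsilon)\,\ell\,z^{MS}$;*

*(c) $\mathbb E\hat z\le z^{MS}+\frac1{200}\sqrt{\ell\Phi^*z^{MS}}+\ell^C(\Phi^*+R)$.*

Our two algorithms share a rounding step and a completion step. The rounding step is weighted pipage rounding. By the *independent rounding* of a vector $\mu$ we mean the vector $\tilde x$ with mean $\mu$ and independent coordinates $\tilde x_i\in\{\lfloor\mu_i\rfloor,\lceil\mu_i\rceil\}$.

**Proposition 2.** *For rational vectors $\mu\ge0$ and $f>0$, one can sample in expected polynomial time a nonnegative integer vector $\hat x=\mathrm{Round}(\mu,f)$ such that:*

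*(i) $\mathbb E\hat x=\mu$, and always $f^{\mathsf T}\hat x\le f^{\mathsf T}\mu+\max\{f_i:\mu_i>0\}$, where $\max\emptyset=0$;*

*(ii) $\mathbb E\psi(\hat x)\le\mathbb E\psi(\tilde x)$ for every supermodular $\psi$;*

*(iii) $\mathbb Ee^{-b^{\mathsf T}\hat x}\le\mathbb Ee^{-b^{\mathsf T}\tilde x}\le\exp\big(-\sum_i\mu_ib_i/(1+b_i)\big)$ for every $b\ge0$.*

The *completion step* receives a fractional plan $(x,y)$, a factor $\gamma\ge1$, integer purchases $\hat x$, and reservations $r_{nij}\ge0$ with $\sum_jr_{nij}\le h_{t_ni}\hat X_{ni}$. Put $\phi_t=\sum_{\tau\ge t}f_\tau$. For each $(n,j)$ with $d_{nj}>0$, and with $t=t_n$, it does the following.

1. It serves as much of $d_{nj}$ as possible from the reservations, cheapest first, within the budget $\gamma\sum_ic_{tij}y_{nij}$. Let $\sigma_{nj}$ be the unserved fraction.
2. It buys $\lceil\sigma_{nj}d_{nj}/h_{ti}\rceil$ further units at node $n$ to serve the rest, at a facility $i$ minimizing $\sigma_{nj}d_{nj}c_{tij}+\phi_{ti}\lceil\sigma_{nj}d_{nj}/h_{ti}\rceil$.

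The result is always a feasible plan.

**Proposition 3.** *Suppose $\mathbb P(\sigma_{nj}>0)\le e^{2-\ell}$ and $\mathbb E\sigma_{nj}\le\theta e^{2-\ell}$ for all $(n,j)$ with $d_{nj}>0$. Then the completed plan has expected cost at most*
$$
\mathbb E\,\mathbb F(f^{\mathsf T}\hat X+\gamma c^{\mathsf T}y)+\theta z(x,y)+\Phi(y).
$$

The first algorithm adds a buffer proportional to the shares before rounding.

> **Algorithm 1: Buffered rounding.** The input is a fractional plan $(x,y)$ and a rational $s>0$.
>
> 1. Set $\gamma=1+(\ell-1)/s$ and $\mu_m=\gamma\big(x_m+s(o_m-o_{a(m)})\big)$.
> 2. Independently for each node $m$, set $\hat x_m=\mathrm{Round}(\mu_m,f_{t_m})$.
> 3. Complete with the reservations $r_{nij}=y_{nij}\hat X_{ni}/X_{ni}$.

**Proposition 4.** *Algorithm 1 has expected cost at most $(1+\ell/s)\big(z(x,y)+s\Phi(y)\big)+R$.*

The term $R$ can be large when some facility is very expensive. The second algorithm avoids it by rounding the batch counts first.

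> **Algorithm 2: Batch rounding.** The input is an optimal solution of Model (3). Put $K=3\ell$.
>
> 1. Let $\hat w$ be the independent rounding of $Kw$.
> 2. Independently for each $(m,k)$ given $\hat w$, set $\hat x_m^0=\mathrm{Round}(Kx_m^0,f_{t_m})$ and, for $k\ge1$, set $\hat x_m^k=\mathrm{Round}(\hat w_{a(m),k}\,x_m^k/w_{a(m),k},\,f_{t_m})$. Let $\hat x_m=\sum_k\hat x_m^k$.
> 3. Complete with $\gamma=\ell$ and $r_{nij}=\sum_{m\in\mathcal P(n)}\sum_ky_{nij}^{mk}\hat x_{mi}^k/x_{mi}^k$.

**Proposition 5.** *Algorithm 2 has expected cost at most $14\ell\zeta$.*

**Theorem 3.** *In expected polynomial time one can compute a feasible multistage plan whose cost $z^H$ always satisfies $z^H\le\zeta+\Phi_{\max}$, and for which*
$$
\mathbb Ez^H\le14\ell\zeta\le14\ell z^{MS}.
$$
*In addition, for every fractional plan $(x,y)$,*
$$
\mathbb Ez^H\le z(x,y)+\mathrm{err}\big(z(x,y),\Phi(y)\big).\tag{4}
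$$

Applied to an optimal plan, (4) bounds the expected error by $\mathrm{err}(z^{MS},\Phi^*)$, although the algorithm does not know that plan.

**Corollary 1.** *Let $\kappa=\mathbb Ez^H/z^{MS}$.*

*(i) If $R=O(z^{MS})$, then $\kappa\le\ell+O(\sqrt\ell)$. This covers risk-neutral instances, and instances with nonzero root demand and bounded ratios $\max_if_{ti}/\min_if_{ti}$.*

*(ii) If every nonzero $d_{nj}$ is at least $B\max_ih_{t_ni}$, then $\kappa\le1+3\sqrt{\ell/B}+\ell/B+R/z^{MS}$.*

*(iii) Suppose $f_-\le f_{ti}\le f_+$ and $d_{nj}\ge\beta t_n\max_ih_{t_ni}$ throughout, for positive constants $f_-,f_+,\beta$. Then $\kappa\le1+O(\sqrt\ell\,T^{-1/4}+\ell\,T^{-1/2})$, uniformly in $M$ and $c$.*

The hard instances for Theorem 2(b) have $R=O(z^{MS})$, so the leading constant in (i) is exact. Part (iii) gives asymptotic optimality in an expanding market for fixed $N$ and $\Lambda$, however fast $M$ grows. It assumes growth at every site, whereas Corollary 2 of Yu and Shen assumes growth of total demand and keeps $M$ fixed. For fixed $M$, a standard geometric discretization removes the need for any growth assumption.

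**Proposition 6.** *For fixed $M$ and any $\varepsilon\in(0,1)$, a plan of cost at most $(1+\varepsilon)z^{MS}$ can be found deterministically in time polynomial in the input size and $1/\varepsilon$.*

## 5 Conclusion

We obtained VMS bounds with guaranteed accuracy and showed that, for fixed risk parameters, the best polynomial-time approximation ratio for the multistage model is $\Theta(\log NT)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The plans are always feasible and the bounds always valid, while the new accuracy guarantees hold in expectation. The new additive guarantee is useful when the fixed charge is much smaller than $\Phi_{\max}$. By Theorem 2(a), no uniform constant-factor reduction of $\Phi_{\max}$ is possible.

We have not tested the algorithms numerically. We also leave open whether $\ln\Lambda$ can be removed from $\ell$, and whether $R$ can be removed from (4).

## Appendix: Details of the Proofs

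### Proof of Proposition 1

Summing (3b) over $(m,k)$ shows that $(x^\zeta,y^\zeta)$ is a fractional plan with $y_{nij}\le d_{nj}X_{ni}$. This proves everything except $\zeta\le z^{MS}$.

Take an optimal plan $(x,y)$. Fix $n\notin\mathcal L$, and put $t=t_n+1$ and $P_m=f_t^{\mathsf T}x_m$ for $m\in\mathcal C(n)$. Let $\eta\ge0$ be the lower conditional $\alpha_t$-quantile of $P$. It attains the minimum defining $\mathrm{CVaR}_n(P)$, and $\mathrm E_n(\mathbf 1\{P>\eta\})\le1-\alpha_t$.

Assign the purchases of children with $P_m>\eta$ to class $0$. In any other child, integrality implies that every purchased unit has $f_{ti}\le\eta$. If there is such a unit, choose $k$ maximizing $f_{tk}$ subject to $f_{tk}\le\eta$. Assign all the remaining purchases to class $k$ and set $w_{nk}=\eta/f_{tk}\ge1$. All other batch counts are zero. Then (3c) holds.

Set $y_{nij}^{mk}=y_{nij}x_{mi}^k/X_{ni}$ at all nodes. Constraints (3a) and (3b) hold because a nonzero $X_{ni}$ is at least one. Constraint (3d) holds because every class $k\ge1$ in use has batch count at least one. Finally,
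$$
G_n\le\eta+\frac{\mathrm E_n(P\,\mathbf 1\{P>\eta\})}{1-\alpha_t}
\le2\eta+\frac{\mathrm E_n((P-\eta)_+)}{1-\alpha_t}
\le2\,\mathrm{CVaR}_n(P).
$$
By (2), $H(x)+G/2\le\mathbb F(f^{\mathsf T}X)\le z^{MS}$. ∎

### Proof of Theorem 1

Both $z^H$ and $z^\circ$ are costs of feasible plans, and $\zeta\le z^{MS}$. Hence $L\le\mathrm{VMS}\le U$.

The proof of Theorem 1 in Yu and Shen (2024) expresses $z^{TS}-\mathrm{VMS}^{LB}$ as the objective value of the round-up of the two-stage allocation, evaluated at particular feasible values of the auxiliary CVaR variables. Minimizing over those variables gives $z^\circ$. Thus $\mathrm{VMS}^{LB}\le z^{TS}-z^\circ\le L$.

The proof of their Theorem 2 expresses $\mathrm{VMS}^{UB}$ as the objective value of a feasible two-stage solution minus $z^{LP}$. Thus $\mathrm{VMS}^{UB}\ge z^{TS}-z^{LP}\ge U$.

The other claims follow from $z^{TS}-L\le z^H$ and Theorem 3, with (4) applied to $(x^\zeta,y^\zeta)$ and to an optimal plan. ∎

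### Proof of Theorem 2

We use three published NP-hard gap problems.

- **Hypergraph vertex cover** (Dinur et al., 2005, Lemmas 4.2–4.3, with large edge size). For fixed $\varepsilon'>0$ and positive vertex weights summing to one, distinguish optimum at most $\varepsilon'$ from optimum at least $1-\varepsilon'$.
- **Set cover** (Dinur and Steurer, 2014, Corollary 1.5, in gap form). For fixed $\varepsilon'>0$, distinguish optimum at most $k$ from optimum at least $(1-\varepsilon')k\ln\nu$, where $\nu$ counts sets and elements.
- **Label cover** (Dinur and Steurer, 2014, Corollary 1.4). For fixed $C'>0$, distinguish value $1$ from value at most $(\log\nu)^{-C'}$ in projection games of size $\nu$ with alphabet size at most $\nu$.

In each reduction, the assumed guarantee gives $\mathbb E\hat z\le v_1$ on yes-instances, while $\hat z\ge v_2$ on no-instances. The quantity $1-v_1/v_2$ is at least inverse polynomial. Markov's inequality and repetition then distinguish the two cases.

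*Supplying the two-stage optimum.* We start from a deterministic instance with integer demands and unit capacities $h_{ti}\in\mathbb Z$, and no demand in period 1. Each arc $(t,i,j)$ is either free or forbidden. For some integer $B$, having $B$ units at every facility suffices to serve all demand on free arcs. Let $\mathrm{OPT}$ be the least cost using only free arcs.

Give the root two branches, each a path to period $T$. The first has probability $1-\delta\ge1/2$ and carries the given demands. The second has probability $\delta$ and has demand only in period 2, at $M$ new sites. The $i$th new site demands $Bh_{2i}$, and its only free arc leads to facility $i$. Free arcs cost zero and forbidden arcs cost $2B\Phi_{\max}/\delta$.

Optimal allocations can be taken integral, so by (1) they avoid forbidden arcs in both models. Buying $B$ units everywhere in period 2 is therefore an optimal two-stage plan. Also,
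$$
(1-\delta)\mathrm{OPT}\le z^{MS}\le\mathrm{OPT}+\Lambda\delta B\Phi_{\max}.
$$
We choose $\delta$ so that $|z^{MS}-\mathrm{OPT}|\le\varepsilon/6$.

*Part (a).* Take $T=2$ and $B=1$. Facilities are vertices, sites are hyperedges with unit demand, and free arcs are incidences. Each $h_{ti}$ equals the number of hyperedges. With vertex weights $\omega_i$ and $\varepsilon'=\varepsilon/6$, set $f_{2i}=\omega_i$ and $f_{1i}=\varepsilon'\omega_i$. Then $\mathrm{OPT}$ is the minimum cover weight and $\Phi_{\max}=1+\varepsilon'$. We may take $v_1=1-3\varepsilon'$ and $v_2=1-2\varepsilon'$.

*Part (b).* Use the same construction for set cover, with $f\equiv1$ and $\varepsilon'=\varepsilon/2$. Then $N=\nu$, $\ell=\ln\nu+O(1)$ and $R\le1$. For large $\nu$, we may take $v_1=(1-3\varepsilon/4)k\ln\nu$ and $v_2=(1-2\varepsilon/3)k\ln\nu$.

*Part (c).* Write the label cover instance as a probability distribution on edges $e=(u,v)$ with maps $\pi_e:\Sigma\to\Sigma\cup\{\bot\}$. Labels $a$ for $u$ and $a'$ for $v$, both in $\Sigma$, satisfy $e$ if $\pi_e(a)=a'$. We may assume that each edge has positive weight and a satisfying pair, and that no vertex is isolated. Put $q=\lceil\log_2\nu\rceil$ and $B=q^{2C+1}$. With $C'=4C+3$ and $\nu$ large, no-instances have value at most $1/(64B^2)$.

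We first construct a list $S$ of sign vectors indexed by $\Sigma\cup\{\bot\}$ such that
$$
\max_{\xi\in S}\xi^{\mathsf T}b\ge\sqrt{Bq/8}
\quad\text{for all integer }b\text{ with }2B\le\|b\|_1\le4B.\tag{5}
$$
Fix such a $b$. Make each coordinate of magnitude at least $B/q$ a group of its own. Pack the others into groups of $1$-norm in $[B/q,2B/q)$, leaving a remainder of $1$-norm below $B/q$. There are at most $4q$ groups, with total $1$-norm at least $B$. Each group $I$ satisfies
$$
\|b_I\|_2\ge\|b_I\|_1\sqrt{q/(2B)}.
$$
This is clear for singletons, and otherwise follows from $\|b_I\|_2^2\ge\|b_I\|_1$.

For uniform random signs, $\mathbb E(\xi_I^{\mathsf T}b_I)^4\le3\|b_I\|_2^4$. The Paley–Zygmund inequality and symmetry give $\mathbb P(\xi_I^{\mathsf T}b_I\ge\|b_I\|_2/2)\ge3/32$. The remainder contributes a nonnegative amount with probability at least $1/2$. Hence $\xi^{\mathsf T}b\ge\sqrt{Bq/8}$ with probability at least $2^{-16q-1}$.

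Let $S$ consist of $2^{16q+1}\nu$ independent samples and their negatives. This list has polynomial size, and (5) fails with probability at most $(2\nu+3)^{4B}e^{-\nu}=o(1)$.

Create a facility $(u,a)$ for every vertex $u$ on either side and every $a\in\Sigma$, with $h\equiv1$. After period 1, create one period for each edge $e=(u,v)$ and each $\xi\in S$. In it, a single site demands $B$. Its free arcs lead to the facilities $(u,a)$ with $\xi_{\pi_e(a)}=-1$ and the facilities $(v,a)$ with $\xi_a=1$. Exactly one member of each satisfying pair has a free arc. If $\omega_u$ is the total weight of the edges at $u$, facility $(u,a)$ costs $\omega_u$ in period $T$ and $\omega_u/(TB)$ in each earlier period.

In a yes-instance, buying $B$ units at each label of a satisfying assignment shows that $z^{MS}\le2B+3$. All nonzero demands equal $B$, so $o\le X/B$ and $\Phi^*\le3$. Also $R\le2$, and $\ell\le20q$ for large $\nu$. Since $\sqrt{Bq}=q^{C+1}$, guarantee (c) gives
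$$
\mathbb E\hat z\le2B+\Big(\frac{\sqrt{180}}{200}+o(1)\Big)\sqrt{Bq}\le2B+0.07\sqrt{Bq}.
$$

In a no-instance, let $X$ be the final capacity of a solution using only free arcs. For $e=(u,v)$, put
$$
W_e=\sum_a(X_{u,a}+X_{v,a}),\qquad
b_e(a')=\sum_{a:\pi_e(a)=a'}X_{u,a}-X_{v,a'},
$$
where $X_{v,\bot}=0$. The cost is at least the weighted mean of $W_e$. The free capacity in period $(e,\xi)$ is at most $(W_e-\xi^{\mathsf T}b_e)/2$, so
$$
W_e\ge2B+\max_{\xi\in S}\xi^{\mathsf T}b_e\ge2B.
$$

Suppose the mean of $W_e$ is below $3B$. Then the edges with $W_e\le4B$ have weight at least $1/2$. Label each vertex uniformly among its facilities with positive capacity, or arbitrarily if there are none. An edge with $\|b_e\|_1<W_e\le4B$ has a satisfying pair among these labels, so it is satisfied with probability at least $1/(16B^2)$. Such edges therefore have weight at most $1/4$. Thus edges of weight at least $1/4$ have $\|b_e\|_1=W_e\in[2B,4B]$, and (5) applies to them.

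Whether or not the mean is below $3B$, we conclude that
$$
z^{MS}\ge2B+\tfrac14\sqrt{Bq/8}-1\ge2B+0.08\sqrt{Bq}
$$
for large $\nu$. ∎

### Proof of Proposition 2

Start at $\mu$. While two coordinates $i,i'$ are fractional, move along $\pm(e_i/f_i-e_{i'}/f_{i'})$ until one becomes integral, choosing the sign at random so that the expected move is zero. These moves preserve the $f$-weighted sum. Round the last fractional coordinate, if there is one, without bias. This proves (i).

On the box $\prod_i[\lfloor\mu_i\rfloor,\lceil\mu_i\rceil]$, let $\Psi(v)$ be the expectation of $\psi$ at the independent rounding of $v$. The function $\Psi$ is multilinear, and supermodularity makes its mixed second derivatives nonnegative. It is therefore concave along each direction used above. By Jensen's inequality its expectation never increases, and the last step preserves it. This proves (ii).

The function $e^{-b^{\mathsf T}x}$ is supermodular, which gives the first inequality in (iii). For the second, use $b_i\ge1-e^{-b_i}\ge b_i/(1+b_i)$ to obtain
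$$
\mathbb Ee^{-b_i\tilde x_i}
=e^{-b_i\lfloor\mu_i\rfloor}\big(1-(\mu_i-\lfloor\mu_i\rfloor)(1-e^{-b_i})\big)
\le e^{-\mu_ib_i/(1+b_i)}.\qquad∎
$$

### Proof of Proposition 3

Before the additional purchases, the cost vector is at most $f^{\mathsf T}\hat X+\gamma c^{\mathsf T}y$. Fix $(n,j)$ and put $t=t_n$. Averaging over facilities with weights $y_{nij}/d_{nj}\le o_{ni}$ bounds the minimum in step 2 by
$$
\sigma_{nj}\sum_iy_{nij}\Big(c_{tij}+\frac{\phi_{ti}}{h_{ti}}\Big)+\mathbf 1\{\sigma_{nj}>0\}\,\phi_t^{\mathsf T}o_n.
$$
The step adds $p_n$ times that minimum to the probability-weighted total cost. By subadditivity, (1) and the capacity constraints, the expected increase in $\mathbb F$ is at most
$$
\Lambda e^{2-\ell}\sum_np_n\Big[\theta\big(c_{t_n}^{\mathsf T}y_n+\phi_{t_n}^{\mathsf T}X_n\big)+N\phi_{t_n}^{\mathsf T}o_n\Big].
$$
If $V\ge0$ is nondecreasing along paths, then for each period $t$,
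$$
\sum_{n:\,t_n=t}p_n\phi_t^{\mathsf T}V_n\le\sum_{m:\,t_m\ge t}p_mf_{t_m}^{\mathsf T}V_m.
$$
Apply this to $V=X$ and $V=o$, sum over $t$, and use (1). The increase is at most $\Lambda e^{2-\ell}(\theta Tz(x,y)+NT\Phi(y))$. The claim follows from $e^{2-\ell}\le1/(NT\Lambda)$. ∎

### Proof of Proposition 4

The shares are nondecreasing along paths, so $\mu\ge0$. The reservations satisfy $\sum_jr_{nij}\le h_{t_ni}\hat X_{ni}$, and $\bar X:=\mathbb E\hat X=\gamma(X+so)$.

*Cost before the additional purchases.* By (2) and Proposition 2(i),
$$
\mathbb F(f^{\mathsf T}(\hat X-\bar X))\le H(\hat x-\mu)+R.
$$
The linear term has mean zero. Subadditivity now gives
$$
\mathbb E\,\mathbb F(f^{\mathsf T}\hat X+\gamma c^{\mathsf T}y)\le\gamma\big(z(x,y)+s\Phi(y)\big)+R.\tag{6}
$$

*The unserved fraction.* Fix $(n,j)$ with $d=d_{nj}>0$. Number the facilities so that their operational costs for this pair satisfy $0=c_0\le c_1\le\dots\le c_M$. Put
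$$
a_i=\frac{y_{nij}}d,\qquad A_k=\sum_{i\le k}a_i,\qquad Z_k=\sum_{i\le k}a_i\frac{\hat X_{ni}}{X_{ni}},
$$
$$
\Delta=\max_{0\le k\le M}\{1-Z_k-\gamma(1-A_k)\}\le1.
$$
Since $Z_M\ge1-\Delta_+$, the reservations can serve the fraction $1-\Delta_+$. Doing so cheapest first costs
$$
d\sum_{k=0}^{M-1}(c_{k+1}-c_k)(1-\Delta_+-Z_k)_+
\le\gamma d\sum_{k=0}^{M-1}(c_{k+1}-c_k)(1-A_k)
=\gamma\sum_ic_iy_{nij}.
$$
Hence $\sigma_{nj}\le\Delta_+$. With $\psi=(\Delta+1/s)_+$, we have $\sigma_{nj}\le\psi$ and $\mathbf 1\{\sigma_{nj}>0\}\le s\psi$.

*Reduction to independent rounding.* Fix $m\in\mathcal P(n)$ and $i<i'$. As a function of $u=\hat x_{mi}$ and $u'=\hat x_{mi'}$, the quantity $\psi$ has the form $\max\{b_0,\chi(u')-b_1u\}$, with $b_1\ge0$ and $\chi$ nonincreasing. Its increment in $u$ is therefore nondecreasing in $u'$. So $\psi$ is supermodular in $\hat x_m$. By Proposition 2(ii), applied to one node at a time, it suffices to bound $\mathbb E\psi$ when all coordinates are rounded independently.

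In that case, Proposition 2(iii) with $b=sa_i/X_{ni}$ gives, for $a_i>0$,
$$
\mathbb E\exp\Big(-\frac{sa_i\hat X_{ni}}{X_{ni}}\Big)
\le\exp\Big(-\gamma sa_i\frac{X_{ni}+so_{ni}}{X_{ni}+sa_i}\Big)
\le e^{-\gamma sa_i},
$$
because $a_i\le o_{ni}$. Thus $\exp(s(\gamma A_k-Z_k))$, $k=0,\dots,M$, is a nonnegative supermartingale starting at one. Since $\Delta=1-\gamma+\max_k(\gamma A_k-Z_k)$, the maximal inequality yields, for all real $u$,
$$
\mathbb P(\Delta\ge u)\le e^{-s(u+\gamma-1)}=e^{1-\ell-su}.
$$
Integrating over $u\ge-1/s$ gives $\mathbb E\psi\le e^{2-\ell}/s$.

Proposition 3 therefore applies with $\theta=1/s$. It adds $(z(x,y)+s\Phi(y))/s$ to (6), and $\gamma+1/s=1+\ell/s$. ∎

### Proof of Proposition 5

We omit the superscript $\zeta$. The reservations fit by (3b). If $w_{a(m),k}=0$, then $x_m^k=0$ by (3c). Hence $\mathbb E\hat x_m^k=Kx_m^k$ in all cases.

*Maintenance cost.* Let $m\in\mathcal C(n)$, $t=t_m$ and $k\ge1$. If $\hat w_{nk}=0$, then $\hat x_m^k=0$. Otherwise, (3c) and Proposition 2(i) give $f_t^{\mathsf T}\hat x_m^k\le f_{tk}\hat w_{nk}+f_{tk}$. In both cases the cost is at most $2f_{tk}\hat w_{nk}$, a bound common to all children. Therefore
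$$
\mathrm{CVaR}_n(f^{\mathsf T}\hat x)\le2\sum_{k\ge1}f_{tk}\hat w_{nk}+\frac{\mathrm E_n(f^{\mathsf T}\hat x^0)}{1-\alpha_t}.
$$
Taking expectations in (2),
$$
\mathbb E\,\mathbb F(f^{\mathsf T}\hat X)\le K(H(x)+2G)\le4K\zeta=12\ell\zeta.
$$

*The unserved fraction.* Fix $(n,j)$ with $d=d_{nj}>0$. Let $I$ be the set of facilities whose operational cost for this pair is at most $\ell\sum_ic_{t_nij}y_{nij}/d$. Put
$$
A^{mk}=\sum_{i\in I}\frac{y_{nij}^{mk}}d,\qquad
Z^{mk}=\sum_{i\in I}\frac{y_{nij}^{mk}}{d\,x_{mi}^k}\,\hat x_{mi}^k,\qquad
Z=\sum_{m\in\mathcal P(n)}\sum_kZ^{mk}.
$$
Markov's inequality gives $\sum_{m,k}A^{mk}\ge1-1/\ell$. If $Z\ge1$, the reservations in $I$ serve all the demand within the budget, so $\sigma_{nj}=0$.

By (3b), the coefficients in $Z^{mk}$ lie in $[0,1]$. Proposition 2(iii) thus gives $\mathbb Ee^{-Z^{m0}}\le e^{-KA^{m0}/2}$. For $k\ge1$ with $w=w_{a(m),k}>0$, it gives
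$$
\mathbb E\big[e^{-Z^{mk}}\mid\hat w\big]\le e^{-b\,\hat w_{a(m),k}},\qquad b=\frac{A^{mk}}{2w}.
$$
By (3d), $b\le1/2$. Applying Proposition 2(iii) to $\hat w_{a(m),k}$ yields
$$
\mathbb Ee^{-Z^{mk}}\le e^{-Kwb/(1+b)}\le e^{-KA^{mk}/3}.
$$
The final bound is trivial when $w=0$.

Distinct nodes of $\mathcal P(n)$ have distinct parents, so the $Z^{mk}$ are independent. Hence
$$
\mathbb P(Z<1)\le e\,\mathbb Ee^{-Z}\le e^{1-K(1-1/\ell)/3}=e^{2-\ell}.
$$
Proposition 3 applies with $\theta=1$. By Proposition 1 and $\ell\ge2$, the expected cost is at most $12\ell\zeta+\ell\zeta+2\zeta\le14\ell\zeta$. ∎

### Proof of Theorem 3

Some demand is positive. Hence $z^{LP}>0$, and every fractional plan has
$$
\Phi(y)\ge\Phi_{\min}:=\Big(\min_np_n\Big)\Big(\min_{t,i}f_{ti}\Big).
$$
Consider the integer powers $s$ of two with
$$
\frac{\ell z^{LP}}{\Phi_{\max}}\le s^2\le\frac{4\ell(\zeta+\Phi_{\max})}{\Phi_{\min}}.
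$$
There are polynomially many. For each, minimize $z(x,y)+s\Phi(y)$ over fractional plans. This is an LP of polynomial size, with the shares modeled by $0\le o_{a(n)}\le o_n$ and $y_{nij}\le d_{nj}o_{ni}$. Run Algorithm 1 on the minimizer.

Return the cheapest among these outputs, the output of Algorithm 2, and the round-up of $y^\zeta$. The last two give the first claims of the theorem.

For (4), take a fractional plan with cost $z$ and fixed charge $\Phi$. If $z>\zeta+\Phi_{\max}$, then $z^H\le z$. Otherwise some tested $s$ lies in $[\sqrt{\ell z/\Phi},\,2\sqrt{\ell z/\Phi}]$, and Proposition 4 gives
$$
\mathbb Ez^H\le z+\frac{\ell z}s+s\Phi+\ell\Phi+R\le z+3\sqrt{\ell\Phi z}+\ell\Phi+R.\qquad∎
$$

### Proof of Corollary 1

Apply (4) to an optimal plan.

For (i), use $\Phi^*\le z^{MS}$. Risk-neutral instances have $R=0$. If the root demand is nonzero, at least one unit is maintained throughout, so $z^{MS}\ge\sum_t\min_if_{ti}$.

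For (ii), the capacity constraints give $o\le X/B$, so $\Phi^*\le z^{MS}/B$.

For (iii), periods up to $\sqrt T$ contribute at most $N\sqrt T$ to $\sum_io_{ni}$. Any later node $m\in\mathcal P(n)$ has $y_{mij}/d_{mj}\le X_{ni}/(\beta\sqrt T)$. Thus
$$
\Phi^*\le f_+NT^{3/2}+\frac{z^{MS}}{\beta\sqrt T}.
$$
Feasibility forces $\sum_iX_{ni}\ge\beta Nt_n$, so $z^{MS}\ge f_-\beta NT^2/2$. Hence $\Phi^*/z^{MS}=O(T^{-1/2})$ and $R/z^{MS}=O(1/T)$. ∎

### Proof of Proposition 6

Some optimal plan has every $X_{ni}\le D:=\max_{n,i}\lceil\sum_jd_{nj}/h_{t_ni}\rceil$. Let $\mathcal G$ contain $0$ and the numbers $\lfloor(1+\varepsilon)^k\rfloor$, $k\ge0$, up to the first one that is at least $D$. Rounding each $X_{ni}$ up to $\mathcal G$ preserves monotonicity and feasibility. It multiplies the cost by at most $1+\varepsilon$. It remains to find the best plan with capacities in $\mathcal G^M$.

For $V\in\mathcal G^M$, let $g_m(V)$ be $f_{t_m}^{\mathsf T}V$ plus the least operational cost at node $m$. We consider only capacities $V$ feasible at $m$. Set $J_n\equiv0$ at the leaves. For $n\notin\mathcal L$ and $t=t_n+1$, the optimal conditional cost of the descendants of $n$ is
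$$
J_n(X)=\min_\eta\Big\{\lambda_t\eta+\sum_{m\in\mathcal C(n)}\frac{p_m}{p_n}\min_{V\ge X}\Big[(1-\lambda_t)g_m(V)+\frac{\lambda_t(g_m(V)-\eta)_+}{1-\alpha_t}+J_m(V)\Big]\Big\}.
$$
For any fixed choice of the children's capacities, an optimal $\eta$ equals one of their costs. So it suffices to test the values $g_m(V)$. Since $|\mathcal G|=O(\varepsilon^{-1}\log(2D))$, we obtain $J_0(0)$ and a minimizing plan in polynomial time for fixed $M$. ∎
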